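# How Many Unseen Inputs Does a Gaussian Process Bound Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining bounds for Gaussian process regression are computed on training inputs and then applied to inputs that have not been seen. We determine the cost of this step. Let $M_n$ be the maximum of a centered, unit-variance Gaussian process over $n$ i.i.d. inputs. We prove that, for every kernel and input distribution, passing from $M_n$ to $M_m$ is dominated in increasing convex order by the corresponding step for white noise. A chaining bound $\mathcal B$ from $n$ inputs therefore extends to $m$ unseen inputs as $\sqrt{\mathcal B^2+2\log(m/n)+O(1)}$, which is sharp to first order. We also study prediction bounds that use only the observed maximum. For these, negative correlations can inflate a nominal error probability $\delta/(n+1)$ by the factor $(1+o(1))\sqrt{2\log(1/\delta)/\log\log(1/\delta)}$, and by no more.

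## 1 Introduction

Safety requirements often concern the largest value that a quantity will take under operating conditions that are not yet known. Liu and Kok (2025) approach this problem in Gaussian process regression (GPR) by evaluating a chaining functional on the training inputs. They use the result to bound the expected extreme value over unseen data.

A functional evaluated on a finite set controls the process only on that set. Test inputs may fall in regions that the training sample missed, and the maximum grows with their number. This raises a question: *how many unseen inputs does a training bound cover, and how much must it be enlarged to cover more?* We seek an answer that assumes nothing about dimension, length-scale, smoothness or the input distribution.

Gaussian concentration gives a partial answer. Split $m$ inputs into blocks of size $n$. If every block has expected maximum at most $\mathcal B$, the expected overall maximum is at most $\mathcal B+\sqrt{2\log\lceil m/n\rceil}$. We show that the two terms in fact add in quadrature, and that one observed block suffices. Doubling the number of inputs thus costs $O(1/\mathcal B)$ instead of a constant. The result follows from a comparison theorem that is an equality for white noise at all sample sizes.

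We also consider high-probability bounds built from the training outputs alone. Here the sign of the kernel matters. Nonnegative kernels, including RBF and Matérn, again do no worse than white noise. General kernels need an unbounded correction, whose exact asymptotics we determine.

## 2 Background

### 2.1 Gaussian Process Regression

Let $(X_t)_{t\in T}$ be a centered Gaussian process with a measurable kernel $K$ and constant variance. We observe $Y_i=X_{t_i}+\xi_i$, where the noise $\xi_i$ is i.i.d. centered Gaussian, possibly zero. The inputs, process and noise are independent, and we normalize so that $\operatorname{Var}Y_i=1$.

Given the inputs, $Y$ is centered Gaussian with correlations $\rho_{ij}=K(t_i,t_j)$ for $i\ne j$. Put $M_n=\max_{i\le n}Y_i$ and $y_+=\max(y,0)$. Probabilities average over all three sources of randomness unless stated otherwise.

### 2.2 Chaining

Generic chaining bounds an expected maximum by summing distances to successively finer nets (Talagrand 2014). We need only its output, a number $\mathcal B=\mathcal B(t_1,\dots,t_n)$ with
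$$\mathbb E[M_n\mid t_1,\dots,t_n]\le\mathcal B .\tag{1}$$
The generic bound for the canonical metric of $Y$ provides such a number. We do not use the kernel-specific refinements of Liu and Kok.

### 2.3 The Tail Shift

Let $\varphi$ and $Q$ be the standard normal density and upper tail, and let $H=-\log Q$. For $s\ge0$ define
$$G_s(y)=Q^{-1}\big(e^{-s}Q(y)\big)=H^{-1}(H(y)+s).$$
The level $G_s(y)$ is $e^s$ times rarer than $y$. It satisfies $G_s(y)\le\sqrt{y_+^2+2s}$ (Appendix A).

## 3 Related Work

Comparison theorems of Slepian and Sudakov–Fernique type compare two processes on one index set (Vitale 2000; Chatterjee 2005). Mulgund (2026) shows that the regular simplex has the stochastically largest maximum among unit-variance Gaussian vectors of a given length. These results do not exploit the behavior of a subsample. We compare one unknown process with itself at two sample sizes. Our proof combines their usual tool, Gaussian integration by parts, with the exponential representation of Rényi (1953), which Boucheron and Thomas (2012) applied to independent Gaussian order statistics. Our positivity step is similar in spirit to Talagrand's positivity principle for spin glasses.

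Conformal prediction gives distribution-free intervals for GPR (Papadopoulos 2024), but no finite bound at error levels below $1/(n+1)$. Pasche, Lam and Engelke (2025) go below that level using extreme value approximations, with asymptotic guarantees. Our guarantees hold in finite samples, under Gaussian assumptions.

The closest work to our tail bound is the spacing test of selective inference (Taylor, Loftus and Tibshirani 2016; see also Sood 2025). It regresses all coordinates on the largest one and obtains an exact pivot when the covariance is known. We borrow this regression, and Theorem 2(a) below already follows from that pivot. Shen (2026) uses regression and Cameron–Martin comparisons to bound the probability that top gaps are *small*. We need the probability that they are *large*.

Finally, Lei (2026) shows that Gaussian dependence can inflate the false discovery rate at level $q$ by a factor of order $\sqrt{\log(1/q)}$, while Wei (2026) bounds the inflation of the Simes test by a constant. We treat a different statistic, the ratio of the two smallest $p$-values. To our knowledge, Theorems 1, 2(b), 2(c) and 3 are new.

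## 4 Upper and Lower Bounds

We state upper bounds on maxima. Replacing $Y$ by $-Y$ gives lower bounds on minima.

### 4.1 Expected Bounds

**Theorem 1 (White Noise Is Extremal).** *Let the inputs be i.i.d. and $1\le n<m$. Let $S=\sum_{k=n+1}^mE_k/k$, where the $E_k$ are independent standard exponentials, independent of $Y$. For every kernel and every nondecreasing convex $\chi:\mathbb R\to\mathbb R$,*
$$\mathbb E\chi(M_m)\le\mathbb E\chi\big(G_S(M_n)\big),\tag{2}$$
*with equality when the $Y_i$ are independent. In particular,*
$$\mathbb E(M_m)_+^2\le\mathbb E(M_n)_+^2+2\log(m/n).\tag{3}$$

*Proof sketch.* Integration by parts writes the gain from one more input as the white-noise gain minus a weighted correlation between the two largest observations. That correlation can be negative for a given design. After symmetrization its weight is a positive definite kernel, so its mean over i.i.d. inputs is nonnegative. See Appendix B.1 for the full proof.

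Inequality (3) is sharp to first order even when $\mathbb EM_n$ is far below $\sqrt{2\log n}$. Take a noiseless RBF or Matérn process on $\mathbb R$. Let each input be uniform on $[0,\ell]$ with probability $p$, and $0$ otherwise. As $\ell\to\infty$, values at distinct inputs become independent. If then $np\to\infty$,
$$(\mathbb EM_n)^2\sim2\log(np),\qquad(\mathbb EM_m)^2\sim2\log(np)+2\log(m/n).$$
In particular, no distribution-free bound can cover arbitrarily many unseen inputs.

### 4.2 Uncertainty Bounds

For a centered Gaussian vector of length $N\ge2$ with unit variances, fixed correlation matrix $\rho$ and largest coordinates $Y_{(1)}\ge Y_{(2)}$, define
$$R_\rho(s)=e^s\,\mathbb P\big(Y_{(1)}>G_s(Y_{(2)})\big),\qquad R(s)=\sup_{N,\rho}R_\rho(s).$$
Independent coordinates give $R_\rho(s)=1$.

If the inputs are exchangeable, as in a random train–test split, each of $n+1$ observations is equally likely to be the outlier. A union bound over the test points gives
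$$\mathbb P\big(M_m>G_s(M_n)\big)\le\frac{m-n}{n+1}\,e^{-s}\,\mathbb ER_\rho(s),\tag{4}$$
where $\rho$ is the matrix of the first $n+1$ observations. For $m=n+1$ this is an equality. Any Gaussian vector can be listed in random order, so $R(s)$ is exactly the worst-case inflation over all $n$, kernels and exchangeable designs.

**Theorem 2 (Price of Negative Correlation).**

*(a) If all $\rho_{ij}\ge0$, then $R_\rho(s)\le1$ for $s>0$.*

*(b) For $s\ge1$, $R(s)\le es$.*

*(c) As $s\to\infty$,*
$$R(s)=(1+o(1))\sqrt{\frac{2s}{\log s}}.$$
*Regular simplices attain this asymptotically.*

*Proof sketch.* The quantity $R_\rho(s)$ counts coordinates that would become isolated maxima if they were raised. Such coordinates must be negatively correlated, which gives (a) and (b). For (c), we raise $k$ of them together. By convexity they form an isolated cluster, and few such clusters can coexist. This controls the $k$th moment of the count once it exceeds the size of the extremal simplex. See Appendices B.2–B.4.

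### 4.3 Chaining Bounds for Unseen Inputs

Inequality (3) averages over training sets. Theorem 2(b) lets us use just one.

**Theorem 3 (Extrapolated Chaining Bound).** *Let the inputs be i.i.d., let $n\ge2$ and $0<\alpha<1$, and let $\mathcal B$ satisfy (1). With probability at least $1-\alpha$ over the training inputs, simultaneously for all $m\ge n$, the expected maximum over $m$ fresh inputs satisfies*
$$\mathbb EM_m\le\sqrt{\mathcal B^2+2\log(m/n)+7+6\log(1/\alpha)}.\tag{5}$$

*Proof sketch.* The leave-one-out decrements of $\mathbb E[(M_n)_+^2\mid t_1,\dots,t_n]$ sum to at most $6$. This quantity therefore has fluctuations of constant order, and (3) applies. See Appendix B.5.

This answers our question. For $C>1$, the enlarged bound $C\mathcal B$ covers every $m$ with
$$n\le m\le n\,\alpha^3\exp\big(((C^2-1)\mathcal B^2-7)/2\big).$$
By the example in Section 4.1, the coefficient $(C^2-1)/2$ cannot be improved.

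### 4.4 Algorithm

To bound an expected maximum, compute $\mathcal B$ on the training inputs and return (5). To cover $m-n$ test outputs simultaneously with probability $1-\alpha$:

1. Set $\delta=\min\{1,\alpha(n+1)/(m-n)\}$.
2. For a nonnegative kernel, set $s=\log(1/\delta)$. Otherwise solve $se^{1-s}=\delta$ with $s\ge1$.
3. Return $G_s(M_n)$.

This needs the marginal mean and variance but no other hyperparameter. For nonnegative kernels and $\delta<1$, it improves on the Bonferroni bound exactly when $Q(M_n)>1/(n+1)$.

## 5 Conclusion

A bound computed from $n$ training inputs extends to $m$ unseen inputs by adding $2\log(m/n)+O(1)$ to its square. White noise is the exact worst case in expectation. In the far tail, regular simplices are worse and are asymptotically extremal. Our guarantees hold under the Gaussian prior with known marginal mean and variance, and the effect of estimating these two quantities remains open.

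## Appendix A. Preliminaries

The Mills ratio
$$r(y)=\frac{Q(y)}{\varphi(y)}=\frac1{H'(y)}=\int_0^\infty e^{-yv-v^2/2}\,dv$$
is decreasing and convex, and $r'(y)=yr(y)-1$. The usual Mills bounds give $H'(y)\ge y_+$ for all $y$, and $H'(y)\le2y$ for $y\ge1$.

**Lemma 1.** *We have $G_s\circ G_{s'}=G_{s+s'}$. The map $G_s(y)$ is concave in $s$, and is increasing, convex and 1-Lipschitz in $y$. Moreover $G_s(y)_+^2\le y_+^2+2s$, and $G_s(y)^2\ge y^2+s$ for $y\ge1$.*

*Proof.* The composition rule is immediate, and concavity in $s$ holds because $H$ is increasing and convex. Differentiating in $y$ gives
$$G_s'(y)=\frac{r(G_s(y))}{r(y)}\in(0,1],\qquad G_s''(y)=G_s'(y)\,\frac{r'(G_s(y))-r'(y)}{r(y)}\ge0.$$
For the last two claims, insert the bounds on $H'$ into $s=\int_y^{G_s(y)}H'$. ∎

The entries of a correlation matrix have nonnegative sum. Hence:

**(P)** If $p$ indices have pairwise correlations at most $-\epsilon<0$, then $p\le1+1/\epsilon$.

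## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 1

By monotone approximation, assume that $\chi$ is Lipschitz. Replace $Y_i$ by $\sqrt{1-\nu}\,Y_i+\sqrt\nu\,\zeta_i$, with independent standard normals $\zeta_i$. Both sides of (2) converge as $\nu\to0$, so we may assume that the conditional covariances are nonsingular. There are then almost surely no ties.

**Step 1: integration by parts.** Fix $k\ge2$. We claim that every nondecreasing convex Lipschitz $g$, with right derivative $g'$, satisfies
$$\mathbb Eg(M_k)-\mathbb Eg(M_{k-1})\le\frac1k\,\mathbb E\big[r(M_k)g'(M_k)\big].\tag{6}$$
Replacing $g(y)$ by $g(\max(y,-A))$ and letting $A\to\infty$, we may assume that $g$ is constant on $(-\infty,-A]$.

Let $V=\max_{2\le i\le k}Y_i$ and $Z=\max_{3\le i\le k}Y_i$, with $Z=-\infty$ if $k=2$. Define
$$\Psi=r(Y_1)\big(g(Y_1)-g(V)\big)_+ .$$
This function of $Y$ is locally Lipschitz and vanishes unless $Y_1>-A$. Both it and its gradient grow at most linearly. Gaussian integration by parts, conditionally on the inputs, gives
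$$\mathbb E[Y_1\Psi-\partial_1\Psi]=\sum_{j=2}^k\mathbb E[\rho_{1j}\partial_j\Psi].$$
Since $r'(y)=yr(y)-1$,
$$Y_1\Psi-\partial_1\Psi=\big(g(Y_1)-g(V)-r(Y_1)g'(Y_1)\big)\mathbf 1\{Y_1>V\}.$$
By exchangeability, the identity becomes
$$\mathbb Eg(M_k)-\mathbb Eg(M_{k-1})-\tfrac1k\mathbb E[r(M_k)g'(M_k)]=-(k-1)\Gamma,$$
where
$$\Gamma=\mathbb E\big[\rho_{12}\,r(Y_1)g'(Y_2)\mathbf 1\{Y_1>Y_2>Z\}\big].$$

**Step 2: $\Gamma\ge0$.** The function $c=g'/r$ is nonnegative and nondecreasing. Symmetrizing in the indices $1,2$ gives
$$2\Gamma=\mathbb E\big[\rho_{12}\,r(Y_1)r(Y_2)\min\{c(Y_1),c(Y_2)\}\mathbf 1\{Y_1,Y_2>Z\}\big]=\int_0^\infty\mathbb E[\rho_{12}f_1^uf_2^u]\,du,$$
where $f_i^u=r(Y_i)\mathbf 1\{c(Y_i)>u,\ Y_i>Z\}\le r(-A)$.

Take a set $D$ of $p$ indices that contains $1,2$ and avoids $3,\dots,k$. Positive semidefiniteness and exchangeability give
$$0\le\mathbb E\sum_{i,j\in D}\rho_{ij}f_i^uf_j^u\le p\,r(-A)^2+p(p-1)\,\mathbb E[\rho_{12}f_1^uf_2^u].$$
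Letting $p\to\infty$ shows that $\mathbb E[\rho_{12}f_1^uf_2^u]\ge0$. This proves (6).

**Step 3: iteration.** Put
$$g(y)=\mathbb E\chi\big(G_{E_k/k}(y)\big)=ke^{kH(y)}\int_y^\infty\chi(x)e^{-kH(x)}H'(x)\,dx.$$
By Lemma 1, $g$ is nondecreasing, convex and Lipschitz. Differentiation shows that $g-rg'/k=\chi$. Thus (6) reads $\mathbb E\chi(M_k)\le\mathbb Eg(M_{k-1})$. Applying this for $k=m,m-1,\dots,n+1$ and composing the shifts proves (2).

For independent observations, the $H(Y_i)$ are i.i.d. standard exponentials. By Rényi's representation, $H(M_j)$ has the law of $\sum_{k\le j}E_k/k$, which gives equality. Finally, (3) follows from the choice $\chi(y)=y_+^2$, Lemma 1 and $\mathbb ES\le\log(m/n)$. ∎

### B.2 Proof of Theorem 2(a), (b) and the Lower Bound in (c)

Fix $\rho$ and $s$, and define
$$C_i(y)=\big\{Y_l+(G_s(y)-Y_i)\rho_{il}<y\ \text{ for all }l\ne i\big\},\qquad J(y)=\sum_i\mathbb P(C_i(y)).$$
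The events $C_i(y)$ depend only on the residuals $Y_l-\rho_{il}Y_i$, which are independent of $Y_i$.

For $0\le c\le s$, let $I^{(c)}$ be the set of indices $i$ such that $Y_i=G_c(y)$ for some $y$ at which $C_i(y)$ holds. Since $\varphi(G_c(y))G_c'(y)=e^{-c}\varphi(y)$, conditioning on $Y_i$ gives $\mathbb E|I^{(c)}|=e^{-c}\int\varphi J$. Also, $|I^{(s)}|$ is the indicator of $\{Y_{(1)}>G_s(Y_{(2)})\}$. Therefore
$$R_\rho(s)=\int_{\mathbb R}\varphi(y)J(y)\,dy=e^c\,\mathbb E|I^{(c)}|.\tag{7}$$

Let $c<s$, and let $i\ne j$ belong to $I^{(c)}$ with $Y_j\ge Y_i=G_c(y)$. The event $C_i(y)$ and concavity in the shift give
$$\rho_{ij}<-\frac{G_c(y)-y}{G_s(y)-G_c(y)}\le-\frac c{s-c}.$$
If all correlations are nonnegative, this forces $|I^{(0)}|\le1$, proving (a). For $s>1$, (P) gives $|I^{(1)}|\le s$, proving (b). The case $s=1$ is trivial.

From now on, put $w=\sqrt{\log s}$ and fix $\kappa\in(0,1/2)$.

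For the lower bound, take $N=\lfloor(1-\kappa)\sqrt{2s}/w\rfloor$ and $\rho_{ij}=-1/(N-1)$ for $i\ne j$. For fixed $y$ we have $G_s(y)\sim\sqrt{2s}$, so $y+G_s(y)/(N-1)\ge w$ for large $s$. The residuals have variance at most one. Hence
$$1-\mathbb P(C_i(y))\le NQ(w)\le N/\sqrt s\to0.$$
By (7) and bounded convergence, $R_\rho(s)\sim N$. Letting $\kappa\to0$ gives the lower bound in (c).

### B.3 A Cluster Lemma

Fix an integer $k\ge2/\kappa$ and put $\gamma=s^{-1/8}$. Below, $s$ is large. All asymptotic estimates may depend on $k$ and $\kappa$, but are uniform in $N$, $\rho$ and the remaining parameters.

Given a level $y$, choose $b\le y_+$ and $\eta,\theta>0$, and set
$$\tau=G_s(y)-b,\qquad\epsilon=\frac\theta\tau,\qquad\beta=\frac{y_+-b}{\tau-\eta},\qquad a=\frac{y_++\theta-b}{1-k\gamma}.$$
We require
$$\frac1{3s}\le\epsilon\le s^{-1/3},\qquad\beta\le\epsilon\log^2s,\qquad ka<\tau-\eta,\qquad2k\gamma a\le\eta.\tag{8}$$
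Let $I=\{i:\ b\le Y_i\le b+\eta\text{ and }C_i(y)\text{ holds}\}$. By independence,
$$\mathbb E|I|=\big(Q(b)-Q(b+\eta)\big)J(y).\tag{9}$$

We use three definitions.

- The set $I$ is *heavy* if $|I|\ge1+(1+\kappa)/\epsilon$.
- Distinct indices $i,j$ are *adjacent* if $\rho_{ij}>-\epsilon$.
- A *cluster* is a $k$-element connected component of the graph induced on $\{l:Y_l\ge y_++\theta\}$, all of whose values are at most $y_++\theta+2\eta$.

Let $\mathcal N$ be the number of clusters. Applying (P) to one member of each gives $\mathcal N\le4s$.

**Lemma 2.** *Under (8),*
$$\mathbb E\big[|I|^k\mathbf 1\{I\text{ heavy}\}\big]\le s^{o(1)}e^{k\Lambda}\,\mathbb E\mathcal N,\qquad\Lambda=\frac{(a+b)^2-b^2}2+a\eta+\frac{k\gamma a^2}2.$$

*Proof.* For $i\in I$, put $\tau_i=G_s(y)-Y_i\in[\tau-\eta,\tau]$. Then
$$Y_l+\tau_i\rho_{il}<y_+\qquad(l\ne i).\tag{10}$$
In particular, $\rho_{ij}\le\beta$ for distinct $i,j\in I$.

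Call a $k$-set *good* if it is connected and its off-diagonal correlations lie in $[-\gamma,\gamma]$. This property does not depend on $Y$.

*A heavy set contains many good sets.* Let $I$ be heavy, with size $p$, degrees $d_i$ and average degree $\bar d$. Then
$$0\le\frac1p\sum_{i,j\in I}\rho_{ij}\le1+\bar d(\beta+\epsilon)-\epsilon(p-1).$$
Consequently,
$$\bar d\ge\frac{\kappa(p-1)}{(1+\kappa)(1+\log^2s)}=p\,s^{-o(1)}\ge s^{1/3-o(1)}.$$

Suppose that $q$ members of $I$ have correlation below $-\gamma$ with one given index. Cauchy–Schwarz gives $\gamma^2q^2\le q+\beta q^2$. Since $\beta\le\gamma^2/2$, we get $q\le2s^{1/4}$.

Now choose $i\in I$ and then $k-1$ distinct neighbors in $I$, avoiding correlations below $-\gamma$ with earlier choices. The result is good. By Jensen's inequality, the number of good subsets of $I$ is at least
$$\frac1{k!}\sum_{i\in I}\big(d_i-k(1+2s^{1/4})\big)_+^{k-1}\ge p^ks^{-o(1)}.\tag{11}$$

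*A good subset shifts to a cluster.* Fix a good set $F$ and define $Y'_l=Y_l+a\sum_{j\in F}\rho_{jl}$ for every $l$. Suppose $F\subseteq I$. For $i\in F$,
$$y_++\theta=b+a(1-k\gamma)\le Y_i'\le b+\eta+a(1+k\gamma)\le y_++\theta+2\eta.$$

Take $i\in F$ and $l\notin F$, and put $\lambda=1-\sum_{j\in F}a/\tau_j$. By (8), $\lambda\in(0,1)$. Average the inequalities (10) belonging to $j\in F$ with weights $a/\tau_j$, giving the one belonging to $i$ the additional weight $\lambda$. This yields
$$Y_l'+\lambda\tau_i\rho_{il}<y_+.$$
Thus $Y_l'\ge y_++\theta$ implies $\rho_{il}<-\epsilon$. Hence $F$ is a cluster for $Y'$.

*The cost of the shift.* By the Cameron–Martin formula,
$$\mathbb P(F\text{ is a cluster for }Y)=\mathbb E\Big[\mathbf 1\{F\text{ is a cluster for }Y'\}\,e^{-a\sum_{j\in F}Y_j-\frac{a^2}2\sum_{i,j\in F}\rho_{ij}}\Big]\ge e^{-k\Lambda}\,\mathbb P(F\subseteq I).$$
Sum over good $F$ and use (11). ∎

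### B.4 Proof of the Upper Bound in Theorem 2(c)

We split the integral in (7) at $y=2w$.

**Low levels, $y\le2w$.** Take $b=-\sqrt w$, $\eta=2\sqrt w$ and any $\theta\in[1,w]$. Since $s\le H(G_s(y))\le s+O(\log s)$, we have $\tau\sim\sqrt{2s}$ uniformly. Also $a=O(w)$ and $\beta/\epsilon=O(w)$. So (8) holds, and
$$\Lambda\le\tfrac12(y_++\theta)^2+o(\log s).$$
The interval $[b,b+\eta]$ has Gaussian measure $1-o(1)$. Separate heavy from non-heavy $I$ in (9). Lemma 2 and Jensen's inequality give
$$J(y)\le(1+\kappa+o(1))\frac{\sqrt{2s}}\theta+s^{1/k+o(1)}e^{(y_++\theta)^2/2}.$$

For $y\le\kappa w$, choose $\theta=(1-2\kappa)w$. The second term is then at most
$$s^{(1-\kappa)^2/2+1/k+o(1)}\le s^{1/2-\kappa(1-\kappa)/2+o(1)}.$$
For $\kappa w<y\le2w$, choose $\theta=1$. The integral of $\varphi J$ over this range is at most $O(s^{1/2-\kappa^2/2})+s^{1/k+o(1)}$. Together,
$$\int_{-\infty}^{2w}\varphi J\le\Big(\frac{1+\kappa}{1-2\kappa}+o(1)\Big)\frac{\sqrt{2s}}w.\tag{12}$$

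**High levels, $y\ge2w$.** Put $L=2\log s$ and index the levels by $u=y^2/2\ge L$. Take
$$b=\sqrt{y^2-2L},\qquad\eta=\theta=1/y,$$
and write $I_u,\epsilon_u,\mathcal N_u$ for the resulting objects. The function
$$\psi(y)=y\big(\sqrt{y^2+s}-y\big)=\frac s{1+\sqrt{1+s/y^2}}$$
is increasing and lies in $[\sqrt s/2,\,s/2]$ for $y\ge1$. Lemma 1 gives $\psi(y)\le y(G_s(y)-y)\le2\psi(y)$. Also $0\le y(y-b)\le2L$. It follows that
$$\psi(y)\le1/\epsilon_u\le3\psi(y),\qquad\beta\le3L\epsilon_u,\qquad a\le3L/y.\tag{13}$$
These bounds imply (8). They also give $a+b\le y+2/y$ and $a\eta\le3/2$, so $\Lambda\le L+O(1)$.

The measure of $[b,b+\eta]$ is at least a constant times $\varphi(b)/y=e^L\varphi(y)/y$. By (9),
$$\int_{2w}^\infty\varphi J\le O(e^{-L})\int_L^\infty\mathbb E|I_u|\,du.\tag{14}$$

Fix $u_0\in[L,L+L^2)$ and consider the grid $U=\{u_0+jL^2:j=0,1,\dots\}$. Let $u<u'$ be grid points, with primes marking the parameters of $u'$. Then $b'^2\ge y^2+L^2$. Since $y^2\ge2L$, this gives
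$$b'\ge y+L^{3/2}/y.$$
So $I_u$ and $I_{u'}$ are disjoint, and (10) yields
$$\rho_{ij}\le-L^{3/2}\epsilon_u\qquad(i\in I_u,\ j\in I_{u'}).\tag{15}$$
Three facts follow for every realization of $Y$.

1. *The non-heavy sets have total size $O(s^2)$.* By (15) and (P), at most $4s$ of the sets $I_u$, $u\in U$, are nonempty. Each non-heavy one has size $O(s)$.

2. *At most one set is heavy.* For heavy $I_u$, the average of $\rho$ over $I_u\times I_u$ is at most $1/|I_u|+\beta\le4L\epsilon_u$. By (13), $\epsilon_{u'}\le3\epsilon_u$. If $I_u$ and $I_{u'}$ were both heavy, Cauchy–Schwarz and (15) would give $L^3\epsilon_u^2\le48L^2\epsilon_u^2$, which fails for large $s$.

3. *We have $\sum_{u\in U}\mathcal N_u\le4s$.* A cluster at level $u$ has values at most $y+3/y<b'$. A member of a higher cluster therefore lies in $\{l:Y_l\ge y+\theta\}$ but outside that component, so it is not adjacent to the component at level $u$. Representatives of all the clusters thus have pairwise correlations at most $-1/(3s)$, and (P) applies.

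These facts, Jensen's inequality and Lemma 2 give
$$\mathbb E\sum_{u\in U}|I_u|\le O(s^2)+\Big(\sum_{u\in U}\mathbb E\big[|I_u|^k\mathbf 1\{I_u\text{ heavy}\}\big]\Big)^{1/k}\le O(s^2)+e^Ls^{1/k+o(1)}.$$
Integrate over $u_0$ and recall that $e^L=s^2$. By (14), the high levels contribute at most $s^{1/k+o(1)}=o(\sqrt s/w)$. Combining this with (12) and letting $\kappa\to0$ proves (c). ∎

### B.5 Proof of Theorem 3

Write $\mathbf t=(t_1,\dots,t_n)$ and $f=\frac16\mathbb E[(M_n)_+^2\mid\mathbf t]$. Define $f_i$ in the same way with observation $i$ removed. Then $f_i$ does not depend on $t_i$, and $D_i=f-f_i\ge0$. By Lemma 1 and Theorem 2(b),
$$\begin{aligned}\sum_iD_i&=\tfrac16\,\mathbb E\big[(Y_{(1)})_+^2-(Y_{(2)})_+^2\mid\mathbf t\big]\le\tfrac13\,\mathbb E\big[H(Y_{(1)})-H(Y_{(2)})\mid\mathbf t\big]\\&\le\tfrac13\Big(1+\int_1^\infty se^{1-s}\,ds\Big)=1.\end{aligned}$$

Let $\omega(x)=e^x-x-1$ and $\operatorname{Ent}W=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$. We use the modified logarithmic Sobolev inequality (Boucheron, Lugosi and Massart 2013, Theorem 6.6). For a bounded function $f$ of independent variables, functions $f_i$ not depending on the $i$th variable, and any real $\lambda$, it states that
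$$\operatorname{Ent}(e^{-\lambda f})\le\mathbb E\Big[e^{-\lambda f}\sum_i\omega\big(\lambda(f-f_i)\big)\Big].$$

For $0<\lambda\le1$, convexity gives $\sum_i\omega(\lambda D_i)\le\omega(\lambda)\le\lambda^2$. Hence $\lambda^{-1}\log\mathbb Ee^{\lambda(\mathbb Ef-f)}$ has derivative at most $1$ on $(0,1]$. It tends to $0$ as $\lambda\to0$, so $\mathbb Ee^{\mathbb Ef-f}\le e$. By Markov's inequality, with probability at least $1-\alpha$,
$$\mathbb Ef\le f+1+\log(1/\alpha).$$

The Gaussian Poincaré inequality gives $\operatorname{Var}(M_n\mid\mathbf t)\le1$, and $0\le\mathbb E[M_n\mid\mathbf t]\le\mathcal B$. Thus $6f\le\mathcal B^2+1$. On the event above,
$$\mathbb E(M_n)_+^2\le\mathcal B^2+7+6\log(1/\alpha).$$
This event does not depend on $m$. Inequality (3) and Cauchy–Schwarz now give (5) for every $m\ge n$. ∎
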